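\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\val}{\operatorname{val}}

\title{Sheaf-Based Training as Convergence at Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the long-time behavior of the joint dynamics by which Bosca and Ghrist train a ReLU network without a backward pass. For a scalar output and arbitrary depth, width, data, rates and initial condition, every Filippov solution collapses to the constant predictor, converges to an interpolant, or escapes to infinity. Unless it collapses, its discord tends to zero at the optimal rate $O(t^{-1/2})$, even when the network cannot fit the data. The proof rests on a monotonicity formula for the product of the discord and the squared size of the state. For one hidden layer we identify what is learned during the escape. The limit of this product is given by a convex sum-of-norms program on a frozen sheaf, and the training error is asymptotically at most twice the least-squares optimum for that sheaf's activation pattern. One further residual neuron destroys the guarantee: from an open set of states with arbitrarily small training error, the discord tends to zero while the training error tends to infinity.
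\end{abstract}

\section{Introduction}\label{sec:intro}

Backpropagation lowers the error of a network's forward pass. Sheaf-based training, introduced by Bosca and Ghrist~\cite{BG}, lowers a different quantity. Every pre-activation and post-activation becomes a free variable on a vertex, every step of the computation becomes a consistency condition on an edge, and the inputs and labels are pinned at the two ends. Vertex data and weights then descend the total inconsistency, or \emph{discord}, simultaneously. The rule is entirely local. We ask where it goes and what the network has learned when it gets there.

Convergence of these joint dynamics is the first open problem of~\cite{BG}, which names two possible obstructions. One is indefinite sliding along the surfaces where a ReLU switches. The other is unbounded growth of the weights, which was never seen in experiments. We show that sliding is harmless and that growth is the typical behavior when samples outnumber parameters. A convergence theory must therefore describe trajectories that have no limit point.

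Our main tool for this is a monotonicity formula (Theorem~\ref{thm:mono}). Let $E$ be the discord, and let $B$ be the squared norm of the variables that change when the hidden layers are rescaled. Up to explicit lower-order terms, the product $BE$ decreases along the flow, and its dissipation controls every component of the velocity except the radial growth of the output weights. The limit $F=\lim BE$ plays the role that a critical value plays for a bounded trajectory. The formula yields three results.

\begin{enumerate}
\item \emph{Global convergence of the discord.}
For scalar output, each solution collapses, interpolates or escapes (Theorem~\ref{thm:main}). In the last two cases the output weights $V$ and the discord satisfy
\[
 \frac{|V(t)|^4}{\beta t}\to 8F,\qquad \beta t\,E(t)^2\to \frac F8,
\]
where $\beta$ is the learning rate of the weights. We assume no overparameterization, genericity, regularization or separation of timescales. Simple conditions on the initial state exclude collapse.

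\item \emph{Learning with one hidden layer.}
When $F>0$, the number $\sqrt{2F}$ is the value of a convex program: produce the labels exactly while minimizing the sum, over neurons, of the norms of their discrepancies. Thus $F$ belongs to a finite set that does not depend on the rates. Although the weights diverge, the training error ends within a factor of two of the least-squares optimum for the activation pattern. The factor is one if some surviving neuron stays active on all samples (Theorem~\ref{thm:shallow}).

\item \emph{Unlearning with two hidden layers.}
For a residual network with two neurons and five data points, there is an open set of nearly interpolating states from which the discord tends to zero and the training error grows at least like $t^{1/3}$ (Theorem~\ref{thm:unlearn}).
\end{enumerate}

Earlier convergence results for sheaves allow either evolving restriction maps without switching~\cite{HG,BG2} or switching with fixed weights~\cite{Gould,BG}. The discord is also the three-splitting objective of lifted training. Zeng et al.~\cite{ZLLY} prove that block coordinate descent on it converges if the objective is coercive or the iterates have a convergent subsequence. We treat the regime in which such hypotheses fail.

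The closest parallels come from predictive coding~\cite{WB,Sal}, which descends a similar energy. Kinghorn, Millidge and Buckley~\cite{KMB} observed growing weights and slowing inference in experiments. Innocenti et al.~\cite{IASB} showed for linear networks that the equilibrated energy is a squared error with a weight-dependent rescaling, so that large weights lower it. Recent work recovers backpropagation by taking the width to infinity~\cite{IAB} or by adding Lagrange multipliers~\cite{SG}. We keep a nonlinear network and its learning rule fixed and let time go to infinity.

Several of our techniques have known antecedents. Our virial identity is an inhomogeneous form of the balance laws for ReLU networks~\cite{DHL} and discourse sheaves~\cite{HG,BG2}, and the rescaling behind it has been applied to lifted objectives in~\cite{Ask}. The splitting of the velocity into radial and remaining parts follows the analysis of margins by Lyu and Li~\cite{LL}. Convex programs indexed by activation patterns appear, for weight decay, in Pilanci and Ergen~\cite{PE}.

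Section~\ref{sec:background} sets up the dynamics. Section~\ref{sec:virial} disposes of sliding and proves the virial identity. Section~\ref{sec:convergence} contains the monotonicity formula and the classification. Section~\ref{sec:learning} studies the training error, and Section~\ref{sec:discussion} lists limitations and open problems.

\section{Background}\label{sec:background}

We recall the neural sheaf (\S\ref{ss:sheaf}) and its training dynamics (\S\ref{ss:dynamics}) in coordinates. No further sheaf theory is needed.

\subsection{The Neural Sheaf}\label{ss:sheaf}

Fix inputs $X\in\R^{n_0\times M}$ and labels $Y\in\R^{m\times M}$, with one column per sample. Write $\sigma$ for the entrywise ReLU, $\one$ for the row of $M$ ones, and $|\cdot|$ for the Frobenius norm. The network has $k\ge1$ hidden layers with weights $W^{(\ell)}$ and biases $b^{(\ell)}$, followed by an affine \emph{readout} with weights $V=W^{(k+1)}$ and bias $c=b^{(k+1)}$.

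A cochain consists of pre-activations $Z^{(\ell)}$, post-activations $A^{(\ell)}$ and an output pre-activation $U$. With $A^{(0)}=X$, its discrepancies on the edges are
\begin{equation}\label{eq:res}
\begin{aligned}
P^{(\ell)}&=Z^{(\ell)}-W^{(\ell)}A^{(\ell-1)}-b^{(\ell)}\one,
&\quad R&=U-VA^{(k)}-c\one,\\
Q^{(\ell)}&=A^{(\ell)}-\sigma(Z^{(\ell)})-K^{(\ell)}A^{(\ell-1)},
&\quad S&=Y-U,
\end{aligned}
\end{equation}
for $1\le\ell\le k$. The fixed matrices $K^{(\ell)}$, with $K^{(1)}=0$, allow skip connections as in~\cite{ZLLY}. We call the network \emph{plain} if they all vanish. This is the sheaf of~\cite{BG} with squared loss. The \emph{hidden discord}, \emph{output discord} and \emph{discord} are
\[
H=\tfrac12\sum_{\ell=1}^k\bigl(|P^{(\ell)}|^2+|Q^{(\ell)}|^2\bigr),\qquad
G=\tfrac12\bigl(|R|^2+|S|^2\bigr),\qquad E=H+G.
\]

The \emph{training error} is $L=\frac12|Y-f(X)|^2$, where $f$ is the forward pass of the current weights. For a plain network put $\Gamma_\ell=|W^{(\ell+1)}|\cdots|W^{(k+1)}|$. Since $\sigma$ is $1$-Lipschitz, comparing the cochain with the forward pass one layer at a time gives $|Y-f(X)|\le|R|+|S|+\sum_\ell\Gamma_\ell(|P^{(\ell)}|+|Q^{(\ell)}|)$. By Cauchy--Schwarz,
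\begin{equation}\label{eq:LE}
L\le2\Bigl(1+\sum_{\ell=1}^k\Gamma_\ell^2\Bigr)E .
\end{equation}

\subsection{The Joint Dynamics}\label{ss:dynamics}

Let $\theta$ collect the cochain, the weights and the biases. A \emph{gate} for $Z^{(\ell)}$ is a matrix $D^{(\ell)}$ with entries in $[0,1]$, equal to $1$ where $Z^{(\ell)}>0$ and to $0$ where $Z^{(\ell)}<0$. Every gate satisfies $D^{(\ell)}\odot Z^{(\ell)}=\sigma(Z^{(\ell)})$, where $\odot$ is the entrywise product.

\begin{definition}\label{def:sol}
A \emph{solution} of the joint dynamics with rates $\alpha,\beta>0$ is a locally absolutely continuous curve $\theta(t)$ such that, for some measurable choice of gates and almost every $t$,
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot Z^{(\ell)}&=\alpha\bigl(D^{(\ell)}\odot Q^{(\ell)}-P^{(\ell)}\bigr),
&\dot W^{(\ell)}&=\beta P^{(\ell)}A^{(\ell-1)T},\\
\dot A^{(\ell)}&=\alpha\bigl(W^{(\ell+1)T}P^{(\ell+1)}+K^{(\ell+1)T}Q^{(\ell+1)}-Q^{(\ell)}\bigr),\quad
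&\dot b^{(\ell)}&=\beta P^{(\ell)}\one^T,\\
\dot U&=\alpha(S-R).
\end{aligned}
\end{equation}
Here $P^{(k+1)}=R$, the skip term is absent for $\ell=k$, and the right column includes $\ell=k+1$.
\end{definition}

These are the Filippov solutions. They need not be unique, and our results hold for all of them. Replacing $t$ by $\beta t$ and $\alpha$ by $\alpha/\beta$, we \emph{assume from now on that $\beta=1$}. We measure states and their components in the norm
\[
\|\theta\|^2=|\text{weights and biases}|^2+\alpha^{-1}|\text{cochain}|^2
\]
and its inner product. For frozen gates, \eqref{eq:flow} is the gradient flow of $E$ in this norm. Each gate entry affects a single coordinate of the velocity, and gates with entries in $\{0,1\}$ give limits of nearby gradients. Hence $-\dot\theta$ lies in the Clarke subdifferential $\partial E(\theta)$. The function $E$ is locally Lipschitz and semialgebraic, so the following result applies to it.

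\begin{theorem}[Kurdyka--\L ojasiewicz inequality~\cite{BDLS}]\label{thm:KL}
Let $E$ be a locally Lipschitz semialgebraic function on a Euclidean space, and let $\theta_*$ be a point. There are $r>0$ and a continuous increasing function $\psi$ on $[0,r)$, vanishing at $0$ and $C^1$ on $(0,r)$, such that $\psi'(E(\theta)-E(\theta_*))\,\|g\|\ge1$ whenever $\|\theta-\theta_*\|<r$, $0<E(\theta)-E(\theta_*)<r$ and $g\in\partial E(\theta)$.
\end{theorem}

Identities involving time derivatives are understood almost everywhere. Constants $C$ may depend on the solution but never on $t$.

\section{The Virial Identity}\label{sec:virial}

This section reduces the convergence problem to the study of trajectories whose readout diverges.

\subsection{Dissipation on Switching Surfaces}

The first lemma is an instance of the chain rule for tame functions~\cite{DDKL}. Here it has a direct proof, because the switching surfaces are fixed coordinate hyperplanes in the joint state space.

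\begin{lemma}[Energy identity]\label{lem:energy}
A solution exists from every initial state, and every solution extends to $[0,\infty)$. It satisfies $\dot E=-\|\dot\theta\|^2$, and therefore
\begin{equation}\label{eq:holder}
\|\theta(t')-\theta(t)\|^2\le(t'-t)E(t)\qquad(t\le t').
\end{equation}
\end{lemma}

\begin{proof}
The right side of~\eqref{eq:flow} is an upper semicontinuous map with nonempty compact convex values, so local solutions exist~\cite[\S7]{Fil}. An absolutely continuous function $z$ has $\dot z=0$ almost everywhere on $\{z=0\}$. Thus $\frac{d}{dt}\sigma(Z^{(\ell)})=D^{(\ell)}\odot\dot Z^{(\ell)}$ for any gate. We may therefore differentiate $E$ as though the gates were frozen, which gives $\dot E=-\|\dot\theta\|^2$. Cauchy--Schwarz gives~\eqref{eq:holder}, which excludes escape in finite time.
\end{proof}

\subsection{Rescaling the Hidden Layers}

Shrinking a ReLU neuron's input and enlarging its outgoing weights leaves the forward pass unchanged. It does, however, shrink the discrepancies at that neuron. A quantity that ordinary gradient flow conserves therefore acquires a source term of fixed sign.

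Let $\eta$ consist of $W^{(1)}$ and all $b^{(\ell)},Z^{(\ell)},A^{(\ell)}$ with $\ell\le k$. Put
\[
\rho=|V|,\qquad N=\rho^2-\|\eta\|^2,\qquad B=\rho^2+\|\eta\|^2 .
\]
For neuron $j$ of hidden layer $\ell$, let a subscript $j$ denote the $j$th row, and set
\begin{align*}
H^{(\ell)}_j&=\tfrac12\bigl(|P^{(\ell)}_j|^2+|Q^{(\ell)}_j|^2\bigr),\\
N^{(\ell)}_j&=|(W^{(\ell+1)T})_j|^2-|W^{(\ell)}_j|^2-|b^{(\ell)}_j|^2-\alpha^{-1}\bigl(|Z^{(\ell)}_j|^2+|A^{(\ell)}_j|^2\bigr).
\end{align*}

\begin{lemma}[Virial identity]\label{lem:virial}
Every solution satisfies $\dot N=4H$. In a plain network, moreover, $\dot N^{(\ell)}_j=4H^{(\ell)}_j$ for every hidden neuron.
\end{lemma}

\begin{proof}
For frozen gates, the hidden discrepancies are linear in $\eta$. Euler's identity gives $\ip{\eta}{\dot\eta}=-2H+\ip{R}{VA^{(k)}}$, while $\ip{V}{\dot V}=\ip{R}{VA^{(k)}}$. Subtracting proves the first claim.

For the second, drop the superscript $\ell$ and put $T=\ip{(W^{(\ell+1)T}P^{(\ell+1)})_j}{A_j}$. Half the derivative of the first term of $N_j$ is $T$. Half the derivatives of the subtracted terms are $\ip{P_j}{Z_j-P_j}$ for the incoming weights and bias, $\ip{Q_j}{\sigma(Z_j)}-\ip{P_j}{Z_j}$ for $Z_j$, and $T-\ip{Q_j}{A_j}$ for $A_j$. These three add up to $T-|P_j|^2-|Q_j|^2$.
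\end{proof}

\begin{proposition}[Convergence or escape]\label{prop:dichotomy}
In a plain network, every solution either has $\rho(t)\to\infty$ or converges to an equilibrium. At an equilibrium,
\[
H=0,\qquad R=S=\tfrac12\bigl(Y-f(X)\bigr),\qquad V^TR=0,\qquad R\one^T=0 .
\]
\end{proposition}

\begin{proof}
Summing $N^{(\ell)}_j(t)\ge N^{(\ell)}_j(0)$ over $j$ and descending from $\ell=k$ gives
\begin{equation}\label{eq:chain}
|W^{(\ell)}|^2+|b^{(\ell)}|^2+\alpha^{-1}\bigl(|Z^{(\ell)}|^2+|A^{(\ell)}|^2\bigr)\le\rho^2+C\qquad(\ell\le k).
\end{equation}
Since $R$ and $S$ are bounded, a bound on $\rho$ also bounds $U$ and $c$. So if $\rho\not\to\infty$, the solution has a cluster point $\theta_*$, and $E(t)$ decreases to $E_*=E(\theta_*)$.

We conclude by \L ojasiewicz's argument. If $E$ reaches $E_*$, the solution is constant from then on. Otherwise take $r,\psi$ from Theorem~\ref{thm:KL} and a time at which $\|\theta-\theta_*\|+\psi(E-E_*)<r$. As long as $\|\theta-\theta_*\|<r$ we have $-\frac{d}{dt}\psi(E-E_*)\ge\|\dot\theta\|$. The solution therefore stays in this ball, has finite length, and converges to $\theta_*$.

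As $\|\dot\theta\|^2$ is integrable, $\dot\theta\to0$ along a sequence of times. A limit of the corresponding gates makes the right side of~\eqref{eq:flow} vanish at $\theta_*$. For the constant solution at $\theta_*$, Lemma~\ref{lem:virial} gives $H=0$, so $VA^{(k)}+c\one=f(X)$. The other identities follow from $\dot U=0$, $\dot A^{(k)}=0$ and $\dot c=0$.
\end{proof}

\section{Convergence Analysis}\label{sec:convergence}

Proposition~\ref{prop:dichotomy} says nothing about the discord of an escaping solution. We control it in \S\ref{ss:mono}, for any number of outputs and with skip connections allowed. We specialize to plain networks with one output in \S\ref{ss:class}.

\subsection{A Monotonicity Formula}\label{ss:mono}

Let $s=\lambda_{\min}(VV^T)^{1/2}$, so that $s=\rho$ when $m=1$. Where $\rho>0$, define $\nu\ge0$ by
\[
\|\dot\theta\|^2=\dot\rho^{\,2}+\nu^2 .
\]
Thus $\nu$ is the speed of everything except the radial motion of the readout. The cochain need not be near equilibrium, but its lag is controlled by $\nu$.

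\begin{lemma}[Output discord]\label{lem:output}
Let $s_0>0$ and $\kappa=(1+3/s_0)^2/\alpha$. At times when $s\ge s_0$,
\begin{equation}\label{eq:output}
G\le\frac{2H}{s^2}+\nu\sqrt{\kappa E}.
\end{equation}
\end{lemma}

\begin{proof}
The equations for $U$ and $A^{(k)}$ give $|S-R|\le\nu/\sqrt\alpha$ and
\[
s|R|\le|V^TR|\le|Q^{(k)}|+\nu/\sqrt\alpha .
\]
Multiply the latter by $|R|/s$. Using $|R||Q^{(k)}|/s\le\frac12|R|^2+H/s^2$ and $|R|\le\sqrt{2E}$, we obtain
\[
|R|^2\le\frac{2H}{s^2}+\frac{3}{s}\,\nu\sqrt{E/\alpha}.
\]
Finally $G=|R|^2+\frac12\ip{S-R}{S+R}\le|R|^2+\nu\sqrt{E/\alpha}$.
\end{proof}

No gate stands between $V^TR$ and $Q^{(k)}$, because the sheaf gives post-activations a vertex of their own. This is why the estimate holds even when neurons are dead.

\begin{theorem}[Monotonicity formula]\label{thm:mono}
Suppose that $s\ge s_0>0$ and $\rho\le\chi s$ on some time interval. (For $m=1$ the second condition holds with $\chi=1$.) On that interval,
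\[
\Phi=(B+2\chi^2)E+\kappa E^2\qquad\text{satisfies}\qquad\dot\Phi\le-\tfrac12B\nu^2 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:virial} we have $2H=\rho\dot\rho-\ip{\eta}{\dot\eta}$, while $\frac12\dot B=\rho\dot\rho+\ip{\eta}{\dot\eta}$. Multiplying these,
\begin{equation}\label{eq:HB}
H\dot B=\rho^2\dot\rho^{\,2}-\ip{\eta}{\dot\eta}^2\le\rho^2\dot\rho^{\,2}\le B\dot\rho^{\,2}.
\end{equation}
With Lemma~\ref{lem:energy} this gives
\[
\tfrac{d}{dt}(BE)=-B(\dot\rho^{\,2}+\nu^2)+H\dot B+G\dot B\le-B\nu^2+G\max(\dot B,0).
\]
Now use~\eqref{eq:output}, \eqref{eq:HB} and $|\dot B|\le2\sqrt B\,\|\dot\theta\|$:
\[
G\max(\dot B,0)\le\frac{2\rho^2\dot\rho^{\,2}}{s^2}+2\nu\sqrt{\kappa EB}\,\|\dot\theta\|
\le\tfrac12B\nu^2+(2\chi^2+2\kappa E)\|\dot\theta\|^2 .
\]
The last term equals $-\frac{d}{dt}(2\chi^2E+\kappa E^2)$.
\end{proof}

\begin{theorem}[Asymptotic law]\label{thm:law}
If $\liminf_{t\to\infty}s>0$, then $E\to0$. If in addition $\limsup_{t\to\infty}\rho/s<\infty$, then $F=\lim BE$ exists in $[0,\infty)$, the function $B\nu^2$ is integrable at infinity, and
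\begin{equation}\label{eq:law}
\frac{\rho(t)^4}{t}\to8F,\qquad t\,E(t)^2\to\frac F8 .
\end{equation}
When $F>0$ we also have $B\sim\rho^2$.
\end{theorem}

\begin{proof}
If $E$ reaches zero, the solution stops and all claims hold with $F=0$. So assume $E>0$, and work at times late enough that $s\ge s_0>0$.

Lemma~\ref{lem:virial} gives $2H\le\sqrt B\,\|\dot\theta\|$. Since $E$ is bounded and $B\ge s_0^2$, \eqref{eq:output} then gives $E\le C\sqrt B\,\|\dot\theta\|$. Hence
\begin{equation}\label{eq:decay}
-\dot E\ge\frac{E^2}{CB}.
\end{equation}
By~\eqref{eq:holder} we have $B=O(t)$. Integrating $\frac{d}{dt}E^{-1}\ge1/(CB)$ shows that $E\to0$.

Under the second hypothesis Theorem~\ref{thm:mono} applies. So $\Phi$ decreases to a limit $F$, $B\nu^2$ is integrable, and $BE\to F$ because $E\to0$. Rewrite~\eqref{eq:decay} as $\frac{d}{dt}E^{-2}\ge2/(CBE)$. This gives $E=O(t^{-1/2})$, and $E=o(t^{-1/2})$ if $F=0$. In the latter case, summing~\eqref{eq:holder} over dyadic intervals gives $\|\theta\|=o(t^{1/4})$, and~\eqref{eq:law} is proved.

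Suppose $F>0$. Then $1/B\sim E/F=O(t^{-1/2})$, so for large $T<t$,
\[
\|\eta(t)-\eta(T)\|\le\int_T^t\nu\le\Bigl(\int_T^\infty B\nu^2\Bigr)^{1/2}\Bigl(\int_T^tB^{-1}\Bigr)^{1/2}
\le C\,t^{1/4}\Bigl(\int_T^\infty B\nu^2\Bigr)^{1/2}.
\]
As $T$ is arbitrary, $\|\eta\|^2=o(t^{1/2})=o(B)$. Thus $B\sim\rho^2\sim N$, and all three tend to infinity, as does $s$.

Put $\mathcal E(t)=\int_0^tE$. By Lemma~\ref{lem:virial}, $\mathcal E\ge\frac14(N-N(0))\to\infty$. Integrating~\eqref{eq:output} and using the integrability of $\nu^2$ gives $\int_0^tG=o(\mathcal E)+O(\sqrt{\mathcal E})$. Hence $N\sim4\mathcal E$, and
\[
\mathcal E\dot{\mathcal E}\sim\tfrac14BE\to\tfrac14F .
\]
It follows that $\mathcal E\sim\sqrt{Ft/2}$. Therefore $\rho^2\sim\sqrt{8Ft}$ and $E\sim F/\rho^2\sim\sqrt{F/(8t)}$.
\end{proof}

\subsection{Classification for Scalar Outputs}\label{ss:class}

For $m=1$, let $\bar y$ be the mean label and $Y_c=Y-\bar y\one$. We assume $Y_c\neq0$ from now on.

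\begin{theorem}[Collapse, interpolation or escape]\label{thm:main}
Consider a plain ReLU network with one output and arbitrary depth and widths. Every solution of the joint dynamics does exactly one of the following.
\begin{enumerate}[label=(\roman*)]
\item \emph{Collapse.} It converges to a state with $V=0$, $f\equiv\bar y$ and $E=\frac14|Y_c|^2$.
\item \emph{Interpolation.} It converges to a state with $E=0$ and $f(X)=Y$.
\item \emph{Escape.} It satisfies $\rho(t)\to\infty$.
\end{enumerate}
In cases (ii) and (iii) the law~\eqref{eq:law} holds, so $E=O(t^{-1/2})$. In these cases we also have
\begin{equation}\label{eq:loss}
L(t)\le C\,\rho(t)^{2k+2}/t\qquad\text{for large }t .
\end{equation}
\end{theorem}

\begin{proof}
For $m=1$, the condition $V^TR=0$ of Proposition~\ref{prop:dichotomy} forces $V=0$ or $R=0$. If $V=0$, then $R\one^T=0$ gives $c=\bar y$ and $R=S=Y_c/2$, which is (i). If $R=0$ we are in case (ii), and the limit has $V\ne0$ because $Y_c\ne0$. So $\liminf\rho>0$ in cases (ii) and (iii), and Theorem~\ref{thm:law} applies.

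By~\eqref{eq:output}, $E\le CH+C\|\dot\theta\|^2$ for large $t$. Since $E$ decreases, Lemmas~\ref{lem:energy} and~\ref{lem:virial} give
\[
tE(t)\le\int_0^tE\le C\int_0^tH+C\le C\rho(t)^2 .
\]
Finally, \eqref{eq:LE} and~\eqref{eq:chain} give $L\le C\rho^{2k}E$.
\end{proof}

\begin{remark}[Excluding collapse]\label{rem:collapse}
A solution cannot collapse if at some time $E<\frac14|Y_c|^2$, or if at some time $N^{(k)}_j>0$ for one neuron $j$. The first condition is easy to arrange. Take any hidden weights, initialize the hidden cochain by the forward pass, and set $V=0$, $c=\bar y$, $U=\frac12(Y+\bar y\one)$. Then $E(0)=\frac14|Y_c|^2$ and $\dot V(0)=\frac12Y_cA^{(k)T}$. If some feature in the last hidden layer is correlated with the labels, the discord drops below $\frac14|Y_c|^2$ at once.
\end{remark}

\begin{corollary}[Escape is typical]\label{cor:generic}
In the setting of Theorem~\ref{thm:main}, suppose that the infimum of $L$ over all weights and biases is positive. This holds for Lebesgue-almost every $Y$ when $M$ exceeds the number of weights and biases. Then every solution that does not collapse escapes, and for large $t$,
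\[
C^{-1}t^{1/(2k+2)}\le\rho(t)\le C\,t^{1/4}.
\]
\end{corollary}

\begin{proof}
The bounds follow from~\eqref{eq:loss} and~\eqref{eq:law}. The set of attainable outputs $f(X)$ is semialgebraic, of dimension at most the number of parameters. Its closure has the same dimension, so it is a null subset of $\R^M$ when $M$ is larger.
\end{proof}

\begin{remark}[The rate is optimal at every depth]
Start with $H=0$, $Z^{(k)}<0$, and $V$ so large that $N>0$. There is a solution in which only $A^{(k)},U,V,c$ move, and it does not collapse. Along it $Y-c\one=R+S+VQ^{(k)}$, so $|Y_c|^2\le2(2+\rho^2)E$. Hence $F>0$, and $E$ has exact order $t^{-1/2}$.
\end{remark}

\begin{remark}[Spectral consequences]\label{rem:spectrum}
Consider the restricted Laplacian of~\cite{BG}, for one input, a free output vertex and any frozen activation pattern. Test it on the cochain whose last post-activation is $V^T/\rho$, whose two output stalks equal $\rho$, and which vanishes elsewhere. This gives $\lambda_{\min}\le1/(1+2\rho^2)$. Setting the output stalks to zero instead gives $\lambda_{\max}\ge1+\rho^2$. So escape closes the spectral gap and sends the condition number to infinity. For $k=1$, a unit eigenvector for $\lambda_{\min}$ has norm $O(\sqrt{\lambda_{\min}})$ on the hidden stalks, so it concentrates at the output. All three effects agree with the diagnostics reported in~\cite{BG}.
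\end{remark}

\section{What the Network Learns}\label{sec:learning}

An escaping solution drives the discord to zero whether or not the labels can be fit. Its hidden stalks deviate slightly from the forward pass, and the growing weights amplify the deviations into the correct labels. In the phrase of Hansen and Ghrist~\cite{HG}, the network learns to lie. We now ask what happens to the forward pass in the meantime.

\subsection{One Hidden Layer}\label{ss:shallow}

Let $k=m=1$ and drop the layer superscripts. Write $V=(v_1,\dots,v_n)$, let $\overline X$ be $X$ with the row $\one$ appended, and let $w_j$ hold the incoming weights and bias of neuron $j$.

Fix a solution. Its \emph{surviving} neurons form the set $I=\{j:\liminf_{t\to\infty}|v_j|>0\}$. Its \emph{pattern} at time $t$ is $\operatorname{sign}Z(t)\in\{-,0,+\}^{n\times M}$, where zeros record sliding. A pattern is \emph{persistent} if the set of times $t\ge1$ at which it occurs has infinite measure for $dt/t$. There are finitely many patterns, so at least one is persistent.

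For a pattern $\tau$, let $d_j\in\{0,1\}^M$ indicate the entries with $\tau_{ji}=+$. Define a seminorm on $\R^M$ by
\[
|a|_{\tau,j}^2=\min\bigl\{|z-w\overline X|^2+|a-d_j\odot z|^2:\ w\in\R^{n_0+1},\ z\in\R^M,\ z_i=0\text{ if }\tau_{ji}=0\bigr\}.
\]
This is the least discrepancy with which neuron $j$ of the frozen sheaf can emit the vector $a$. For nonempty $J\subseteq I$, consider the convex program
\begin{equation}\label{eq:program}
\val(\tau,J)=\inf\Bigl\{\sum_{j\in J}|a_j|_{\tau,j}:\ c\one+\sum_{j\in I}a_j=Y,\ \ |a_j|_{\tau,j}=0\text{ for }j\in I\setminus J\Bigr\},
\end{equation}
in which only the neurons of $J$ may lie. The outputs that require no discrepancy form the subspace
\[
\mathcal V_\tau=\R\one+\sum_{j\in I}\ker|\cdot|_{\tau,j},\qquad\text{and we put}\quad L_\tau=\tfrac12\operatorname{dist}(Y,\mathcal V_\tau)^2 .
\]
This least-squares optimum is the natural benchmark. If $\tau$ has no zeros, every stationary point of $L$ with pattern $\tau$ and with nonzero readout weights exactly on $I$ has training error $L_\tau$.

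\begin{theorem}[The limit of shallow training]\label{thm:shallow}
Let $k=m=1$. Every solution that does not collapse satisfies
\begin{equation}\label{eq:sandwich}
\tfrac12F\le\limsup_{t\to\infty}L(t)\le2F .
\end{equation}
In particular $L\to0$ if and only if $\rho=o(t^{1/4})$. If $F>0$, the following also hold.
\begin{enumerate}[label=(\alph*)]
\item For every persistent pattern $\tau$ there is a nonempty $J\subseteq I$ with $\sqrt{2F}=\val(\tau,J)$. Moreover $\limsup L\le2L_\tau$.
\item If $\tau$ is the only persistent pattern, then $\sqrt{2F}=\val(\tau,I)$.
\item If a surviving neuron has $Z_j>0$ on all samples for all large $t$, then $\limsup L\le L_\tau$ for some persistent pattern $\tau$.
\end{enumerate}
\end{theorem}

We have no bound on the rescaled state, so the proof works with the rescaled output discrepancy. This quantity is bounded at most times, and its limits are dual certificates for~\eqref{eq:program}.

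\begin{proof}
By~\eqref{eq:LE}, $L\le2(1+B)E\to2F$. This proves the upper bound in~\eqref{eq:sandwich} and settles the case $F=0$. Assume $F>0$, so that $B\sim\rho^2\sim\sqrt{8Ft}$.

\medskip\noindent\textbf{Step 1: good times.}
If $j\notin I$, then $N_j\le0$ at all times, since $N_j$ is nondecreasing and $N_j\le v_j^2$. By Lemma~\ref{lem:virial}, $H_j$ is then integrable. So $g=B\nu^2+\sum_{j\notin I}H_j$ is integrable at infinity. Choose a positive function $\omega(t)\to0$ such that $g/\omega$ is still integrable.

Let $\cT$ be the set of large times at which $tg(t)\le\omega(t)$, the pattern is persistent, and \eqref{eq:flow} and Lemma~\ref{lem:virial} hold. Its complement in $[1,\infty)$ has finite measure for $dt/t$. All limits in Steps 1--3 are taken along $\cT$. There $\nu=o(\rho^{-3})$, and $H_j=o(\rho^{-4})$ for $j\notin I$.

Define
\[
\lambda=\rho^2R,\qquad\mu_j=D_j\odot\lambda,\qquad p_j=v_j^2/\rho^2,\qquad\gamma_j^2=|\lambda|^2+|\mu_j|^2 .
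\]
The equations for $A_j$ and $Z_j$ give
\begin{equation}\label{eq:slaved}
\rho^2Q_j=v_j\lambda+o(\rho^{-1}),\qquad\rho^2P_j=v_j\mu_j+o(\rho^{-1}).
\end{equation}
Since $\rho|Q|$ is bounded, so is $\lambda$. It follows that
\begin{equation}\label{eq:scaled}
v_jQ_j=p_j\lambda+o(1),\qquad v_jP_j=p_j\mu_j+o(1),\qquad2\rho^2H_j=p_j\gamma_j^2+o(1).
\end{equation}

We have $\dot v_j=\dot\rho\,v_j/\rho+O(\nu)$, so the virial identity of neuron $j$ reads $2H_j=p_j\rho\dot\rho+O(\rho\nu)$. Comparing this with its sum over $j$ gives $\rho^2H_j=p_j\rho^2H+o(1)$. Also $\rho^2H\to F$ by~\eqref{eq:output}. Hence
\begin{equation}\label{eq:slack}
p_j(\gamma_j^2-2F)\to0\quad\text{for all }j,\qquad F-o(1)\le|\lambda|^2\le2F+o(1).
\end{equation}
The second statement follows from the first by summing over $j$, since $|\lambda|^2\le\gamma_j^2\le2|\lambda|^2$.

For $j\notin I$ we have $\rho^2Q_j\to0$, so $v_j\to0$ by~\eqref{eq:slaved} and~\eqref{eq:slack}. Then $N_j\ge N_j(0)$ bounds $A_j$, and $v_jA_j\to0$. As $R,S\to0$,
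\begin{equation}\label{eq:feasible}
c\one+\sum_{j\in I}v_jA_j\to Y .
\end{equation}
Finally, $\dot c=\ip R\one$ and $\dot w_j=P_j\overline X^T$ are $O(\nu)$. Since $|v_j|$ is bounded below for $j\in I$, \eqref{eq:slaved} gives
\begin{equation}\label{eq:normal}
\ip\lambda\one\to0,\qquad\mu_j\overline X^T\to0\quad(j\in I).
\end{equation}

\medskip\noindent\textbf{Step 2: the lower bound in~\eqref{eq:sandwich}.}
Write $\sigma(Z_j)-\sigma(w_j\overline X)=\widetilde D_j\odot P_j$, where $\widetilde D_j$ has entries in $[0,1]$. By~\eqref{eq:scaled},
\[
Y-f(X)=R+S+\sum_jv_j(Q_j+\widetilde D_j\odot P_j)=\Bigl(\one+\sum_jp_j\widetilde D_j\odot D_j\Bigr)\odot\lambda+o(1).
\]
Thus $L\ge\frac12|\lambda|^2-o(1)\ge\frac12F-o(1)$.

\medskip\noindent\textbf{Step 3: duality.}
Call a tuple $(\lambda^*,(\mu_j^*)_{j\in I})$ \emph{$\tau$-admissible} if
\[
\ip{\lambda^*}\one=0,\qquad\mu^*_j\overline X^T=0,\qquad\mu^*_{ji}=d_{ji}\lambda^*_i\ \text{ whenever }\tau_{ji}\ne0 .
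\]
These conditions are linear. For such a tuple, any $a$ and $w$, and any $z$ vanishing at the zeros of $\tau_j$,
\begin{equation}\label{eq:pairing}
\ip{\lambda^*}{a}=\ip{\lambda^*}{a-d_j\odot z}+\ip{\mu^*_j}{z-w\overline X}.
\end{equation}
Consequently
\begin{equation}\label{eq:dual}
|\ip{\lambda^*}{a}|\le\gamma_j^*\,|a|_{\tau,j},\qquad\gamma_j^*=\bigl(|\lambda^*|^2+|\mu_j^*|^2\bigr)^{1/2}.
\end{equation}

Let $\tau$ be persistent. Choose times in $\cT$ with pattern $\tau$, tending to infinity, along which $(\lambda,\mu,p)$ converges to some $(\lambda^*,\mu^*,p^*)$. The limit is $\tau$-admissible by~\eqref{eq:normal}. Let $J=\{j:p_j^*>0\}$, a nonempty subset of $I$. By~\eqref{eq:slack}, $\gamma_j^*=\sqrt{2F}$ for $j\in J$.

Apply~\eqref{eq:pairing} to $(a,z,w)=v_j(A_j,Z_j,w_j)$ and sum over $j\in I$. By~\eqref{eq:scaled} and~\eqref{eq:feasible}, the limit of the resulting identity is
\begin{equation}\label{eq:value}
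\ip{\lambda^*}{Y}=\sum_{j\in J}p_j^*(\gamma_j^*)^2=2F .
\end{equation}
Every feasible point of~\eqref{eq:program} therefore satisfies $2F\le\sqrt{2F}\sum_{j\in J}|a_j|_{\tau,j}$, by~\eqref{eq:dual}. So $\val(\tau,J)\ge\sqrt{2F}$.

For the reverse inequality, consider the linear map
\[
\bigl(c,(a_j,z_j,u_j)_{j\in I}\bigr)\longmapsto\Bigl(c\one+\sum_{j\in I}a_j,\ \bigl(z_j-u_j\overline X,\ a_j-d_j\odot z_j\bigr)_{j\in I}\Bigr),
\]
defined on tuples in which $z_j$ vanishes at the zeros of $\tau_j$. Its range is closed. By~\eqref{eq:scaled} and~\eqref{eq:feasible}, the range contains $\bigl(Y,(p_j^*\mu_j^*,p_j^*\lambda^*)_{j\in I}\bigr)$. A preimage has $|a_j|_{\tau,j}\le p_j^*\sqrt{2F}$ for all $j\in I$, so it is feasible and $\val(\tau,J)\le\sqrt{2F}$.

By~\eqref{eq:dual}, $\lambda^*$ is orthogonal to $\mathcal V_\tau$. So~\eqref{eq:value} gives
\begin{equation}\label{eq:LS}
2F\le|\lambda^*|\sqrt{2L_\tau}.
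\end{equation}
Since $|\lambda^*|^2\le2F$, we get $F\le L_\tau$. With~\eqref{eq:sandwich}, this completes (a).

\medskip\noindent\textbf{Step 4: no neuron outgrows the readout.}
Let $j\in I$. On $\cT$, \eqref{eq:slaved} and $\rho^4\sim8Ft$ give
\[
\frac{\dot N_j}{v_j^2}=\frac{4H_j}{v_j^2}=\frac{\gamma_j^2+o(1)}{4Ft},
\]
and off $\cT$ we have $\dot N_j\ge0$. Since $v_j^2$ and $\gamma_j^2$ are bounded below there, $N_j\to\infty$. Once $N_j>0$, the inequality $N_j\le v_j^2$ gives $\frac{d}{dt}\log N_j\ge\dot N_j/v_j^2$. On the other hand, $\log N_j\le\log\rho^2=\frac12\log t+O(1)$. Writing $\operatorname{Av}_T$ for the average over $\cT\cap[1,T]$ with respect to $dt/t$, we conclude that
\begin{equation}\label{eq:average}
\limsup_{T\to\infty}\operatorname{Av}_T\gamma_j^2\le2F\qquad(j\in I).
\end{equation}

Suppose $\tau$ is the only persistent pattern. By Step 3, every limit point of the bounded function $(\lambda,\mu)$ along $\cT$ is $\tau$-admissible and satisfies~\eqref{eq:value}. These conditions are affine, so they pass to any limit point $(\lambda^*,\mu^*)$ of the averages $\operatorname{Av}_T(\lambda,\mu)$. By Jensen's inequality and~\eqref{eq:average}, such a point has $\gamma_j^*\le\sqrt{2F}$ for \emph{all} $j\in I$. Now~\eqref{eq:dual} gives $\val(\tau,I)\ge\sqrt{2F}$. Since $\val(\tau,I)\le\val(\tau,J)$, this proves (b).

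Under the hypothesis of (c), $\gamma_j^2=2|\lambda|^2$ for some $j\in I$ and all large $t$. By~\eqref{eq:average} we can choose $\tau$ and the sequence in Step 3 so that $|\lambda^*|^2\le F$. Then~\eqref{eq:LS} gives $2F\le L_\tau$, and (c) follows from~\eqref{eq:sandwich}.
\end{proof}

\begin{remark}[Implicit bias]
In case (b), the vectors $a_j=v_jA_j$ are asymptotically feasible along $\cT$ by~\eqref{eq:feasible}. They are also asymptotically optimal, since
\[
\sum_j|a_j|_{\tau,j}\le\sum_j|v_j|\sqrt{2H_j}\le\rho\sqrt{2E}\to\sqrt{2F}.
\]
The dynamics descend a sum of squared discrepancies, yet in the limit they minimize a sum of norms. This is a group lasso with one group per neuron, and it favors solutions in which few neurons lie.
\end{remark}

\subsection{One Residual Block}\label{ss:residual}

With one hidden layer, the readout is the only amplifier of discrepancies, and the monotonicity formula controls it. A second layer adds an amplifier that the formula does not control. Consider
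\begin{equation}\label{eq:resnet}
f(x)=v\bigl(h+\sigma(Wh+b^{(2)})\bigr)+c,\qquad h=\sigma(wx+b^{(1)}),
\end{equation}
which is~\eqref{eq:res} with $k=2$, all widths equal to one, and $K^{(2)}=1$.

\begin{theorem}[Unlearning]\label{thm:unlearn}
Let $\alpha>0$ and $0<\varepsilon\le1/200$, and train~\eqref{eq:resnet} on
\[
X=(-1,\,1,\,2,\,3,\,3+\varepsilon),\qquad Y=(0,\,1,\,2,\,6+9\varepsilon,\,6).
\]
There is a nonempty open set of initial states, all with $L<(50\varepsilon)^2$, from which every solution satisfies
\[
E(t)\le C\,t^{-1/2}\qquad\text{and}\qquad L(t)\ge C^{-1}t^{1/3}\qquad\text{for large }t .
\]
\end{theorem}

\begin{proof}[Proof sketch]
The first three samples use only the skip connection, and they force $h$ to be increasing. The labels of the last two samples decrease, so the cochain can match them only by misreporting the order of their two values of $h$. This lie becomes cheaper as $W$ grows, but its size never falls below a multiple of $\varepsilon/v$. The weight $W$ therefore grows without bound. The forward pass uses the true values of $h$ and multiplies the difference by $v(1+W)$. Theorem~\ref{thm:mono} keeps the relevant signs fixed for all time and controls the lag of the cochain. Appendix~\ref{ap:proofs} gives the complete argument.
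\end{proof}

The growth of $W$ resembles the runaway of a wrongly signed slope in orthogonal regression, which Lau analyzes in~\cite[Prop.~2]{Lau}. Here the task is ordinary regression, for which gradient flow on $L$ would keep the error below $(50\varepsilon)^2$ forever.

\section{Discussion}\label{sec:discussion}

For scalar regression, the convergence question of~\cite{BG} has the following answer. Sliding never obstructs convergence. The state can converge only to a constant predictor or to an interpolant. The discord of every solution that does not collapse tends to zero. Whether the forward pass benefits depends on the architecture.

The growth law also suggests why escape was not seen in experiments. With $\beta=1/M$ it reads $\rho^4\approx8(F/M)t$, and for one hidden layer $F/M$ is comparable to the error per sample. The one-layer runs in~\cite{BG} have $t=500$ and errors of at most about $10^{-1}$. At that horizon the formula predicts a readout norm of only a few units.

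Our results have three limitations.
\begin{enumerate}
\item \emph{Collapse.} Remark~\ref{rem:collapse} excludes collapse under explicit conditions. We do not prove that it is avoided from almost every initial state.
\item \emph{Several outputs.} Proposition~\ref{prop:dichotomy} is unconditional. For $m>1$, however, decay of the discord assumes that the readout stays uniformly of full row rank, and the rate assumes that it stays well conditioned.
\item \emph{Continuous time and squared loss.} We treat neither cross-entropy nor discretization. By Remark~\ref{rem:spectrum} the largest eigenvalue is unbounded along an escaping solution, so one should not expect a fixed Euler step to follow the flow indefinitely.
\end{enumerate}

Two problems remain open.
\begin{enumerate}
\item \emph{Exponents at depth.} For $k\ge2$ the bounds of Corollary~\ref{cor:generic} leave a gap. Scaling suggests $\rho\asymp t^{1/(2j+2)}$ when the discord concentrates $j$ weight layers below the output.
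\item \emph{Unlearning without skip connections.} Theorem~\ref{thm:unlearn} uses paths of two different lengths. We do not know the least depth, if any, at which the training error of a plain network can diverge.
\end{enumerate}

For fixed weights, a cochain of small discord is close to the forward pass. Training changes the constant in that comparison at the same time as it lowers the discord. A sheaf-trained network should therefore be judged by a rescaled discord, such as the right side of~\eqref{eq:LE}.

\appendix

\section{Proof of Theorem~\ref{thm:unlearn}}\label{ap:proofs}

Index the samples by $i=0,\dots,4$, and write $u=u'\pm r$ for $|u-u'|\le r$. For $v>0$ use the rescaled quantities
\[
a_i=vA^{(1)}_i,\qquad z_i=vZ^{(2)}_i,\qquad h_i=v\,\sigma(wx_i+b^{(1)}),\qquad e_i=a_i-h_i .
\]
Let $\Phi$ be as in Theorem~\ref{thm:mono} with $s_0=\chi=1$. Let $c_1>0$ be the constant fixed in Step 3 below, which depends only on $\alpha$ and $\varepsilon$. Our open set consists of the states satisfying
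\begin{equation}\label{eq:open}
\begin{gathered}
v>0,\qquad N>\max\{1,(91/c_1)^2\},\qquad2\Phi<\varepsilon^2/3,\qquad L<(50\varepsilon)^2,\\
88<W<90,\qquad z_0,z_1,z_2<0<z_3,z_4 .
\end{gathered}
\end{equation}

\medskip\noindent\textbf{Step 1: the set is nonempty.}
Take $W=89$, $w=1/v$, $b^{(1)}=c=0$, $U=vA^{(2)}=Y$, and
\[
a=(0,\,1,\,2,\,3+0.55\varepsilon,\,3+0.45\varepsilon).
\]
Let $vZ^{(1)}_i=x_i$ for $i\le2$, and let $vZ^{(1)}_i=\frac12(x_i+a_i)$ for $i=3,4$. Put $z_i=Wa_i+vb^{(2)}$, with $b^{(2)}$ chosen so that $a_4+z_4=y_4$. Then $a_3+z_3=y_3$, and the $z_i$ have the required signs.

The only nonzero discrepancies are $P^{(1)}_i$ and $Q^{(1)}_i$ for $i=3,4$, each of absolute value $0.275\varepsilon/v$. So $2v^2E=0.3025\,\varepsilon^2$. The forward pass is exact on the first three samples and misses each of the last two by $49.5\varepsilon$, so $L=(49.5\varepsilon)^2$. As $v\to\infty$ we have $\eta\to0$, hence $N\to\infty$ and $2\Phi\to0.3025\,\varepsilon^2$. Thus~\eqref{eq:open} holds for large $v$.

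\medskip\noindent\textbf{Step 2: consequences of monotonicity.}
Take any solution starting in~\eqref{eq:open}. Lemma~\ref{lem:virial} gives $v\ge\sqrt{N(0)}>1$ for all time. By Theorem~\ref{thm:mono},
\begin{equation}\label{eq:budget}
2v^2E<\varepsilon^2/3\quad\text{for all }t,\qquad\int_0^\infty v^2\nu^2<1 .
\end{equation}
In particular every entry of every discrepancy has absolute value at most $\varepsilon/v$. Therefore
\begin{equation}\label{eq:approx}
y_i=a_i+\sigma(z_i)+c\pm3\varepsilon,\qquad z_i=Wa_i+vb^{(2)}\pm\varepsilon,\qquad a_i=h_i\pm2\varepsilon .
\end{equation}
Consider a time at which
\begin{equation}\label{eq:region}
W\ge10,\qquad z_0,z_1,z_2\le0\le z_3,z_4 .
\end{equation}
For $i\le2$ we have $h_i=y_i-c\pm5\varepsilon$. So $h_1-h_0$ and $h_2-h_1$ both equal $1\pm10\varepsilon$. Hence $h_1,h_2>0$ and $vw=1\pm10\varepsilon$. If $h_0$ were positive we would have $h_1-h_0=2vw$, which is too large. So $h_0=0$, and it follows in turn that
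\[
|c|\le5\varepsilon,\qquad h_2=2\pm10\varepsilon,\qquad h_3,h_4=3\pm22\varepsilon,\qquad a_3,a_4=3\pm24\varepsilon .
\]
Thus all $|a_i|\le4$, and $a_3-a_i\ge\frac12$ for $i\le2$. Now~\eqref{eq:approx} gives
\begin{equation}\label{eq:strict}
z_3,z_4=3\pm41\varepsilon\in[2,4],\qquad z_i\le4-\tfrac12W+2\varepsilon<0\quad(i\le2).
\end{equation}

For $i=3,4$ we have $vZ^{(1)}_i=h_i\pm\varepsilon>0$, so $e_i=v(P^{(1)}_i+Q^{(1)}_i)$. For the same two samples,
\begin{equation}\label{eq:top}
y_i=(1+W)a_i+vb^{(2)}+c\pm4\varepsilon .
\end{equation}
Subtracting these two relations gives
\begin{equation}\label{eq:lie}
a_3-a_4\ge\frac{\varepsilon}{1+W},\qquad e_3-e_4=a_3-a_4+vw\,\varepsilon\ge0.95\,\varepsilon .
\end{equation}
By~\eqref{eq:budget}, $e_3^2+e_4^2\le4v^2E<\frac23\varepsilon^2$. So $e_3<0.82\,\varepsilon$, and hence $e_4\le-\varepsilon/10$. Since $f(x_4)\ge(1+W)h_4+vb^{(2)}+c$, relation~\eqref{eq:top} yields
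\begin{equation}\label{eq:error}
f(x_4)-y_4\ge-(1+W)e_4-4\varepsilon\ge\frac{(1+W)\varepsilon}{10}-4\varepsilon .
\end{equation}

\medskip\noindent\textbf{Step 3: the equation for $W$.}
Continue to assume~\eqref{eq:region}. By~\eqref{eq:strict}, the gates of the second layer are $0$ for $i\le2$. Both layers have gate $1$ for $i=3,4$. In this step, implied constants depend only on $\alpha$.

The equations for $Z^{(2)}$ and $b^{(2)}$ give
\[
P^{(2)}_i=O(\nu)\quad(i\le2),\qquad P^{(2)}_3+P^{(2)}_4=O(\nu).
\]
For $i=3,4$, the equations for $Z^{(2)}_i$, $Z^{(1)}_i$ and $A^{(1)}_i$ show that
\[
Q^{(2)}_i-P^{(2)}_i,\qquad Q^{(1)}_i-P^{(1)}_i,\qquad WP^{(2)}_i+Q^{(2)}_i-Q^{(1)}_i
\]
are all $O(\nu)$. Hence $(1+W)P^{(2)}_i=e_i/(2v)+O(\nu)$. Substitute these relations into $\dot W=\sum_iP^{(2)}_ia_i/v$. Using $|a_i|\le4$ and then~\eqref{eq:lie},
\[
\dot W=\frac{(e_3-e_4)(a_3-a_4)}{4v^2(1+W)}+O\Bigl(\frac\nu v\Bigr)
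\ge\frac{\varepsilon^2}{5v^2(1+W)^2}-v^2\nu^2-\frac{C_\alpha}{v^4}
\]
for a constant $C_\alpha>0$.

Put $\widetilde W=1+W+\int_0^tv^2\nu^2$. By~\eqref{eq:budget}, $1+W\le\widetilde W\le2+W$. With $c_1=\varepsilon/\sqrt{10C_\alpha}$ we obtain
\begin{equation}\label{eq:growth}
\frac{d\widetilde W}{dt}\ge\frac{\varepsilon^2}{10\,v^2\widetilde W^2}\qquad\text{whenever }\widetilde W\le c_1v .
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
We have $\widetilde W(0)<91\le c_1v(t)$ for all $t$. As long as~\eqref{eq:region} holds, \eqref{eq:growth} therefore keeps $\widetilde W\ge\widetilde W(0)$, and so $W>87$. Together with~\eqref{eq:strict}, this shows that no inequality in~\eqref{eq:region} can be the first to become an equality. So~\eqref{eq:region} holds for all time.

Theorem~\ref{thm:law} gives $E=O(t^{-1/2})$. Since $4v^2E\ge e_4^2\ge\varepsilon^2/100$, we have $F>0$, and $v$ has exact order $t^{1/4}$.

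Fix a large $t$ and let $\Lambda=c_1\min_{[t,2t]}v$. If $\widetilde W\ge\Lambda$ at some time in $[t,2t]$, then $\widetilde W(2t)\ge\Lambda$ by~\eqref{eq:growth}. Otherwise~\eqref{eq:growth} applies throughout the interval, and
\[
\widetilde W(2t)^3\ge\frac{3\varepsilon^2}{10}\int_t^{2t}v^{-2}\ge C^{-1}t^{1/2}.
\]
In both cases $W(2t)\ge C^{-1}t^{1/6}$. By~\eqref{eq:error}, $L(t)\ge C^{-1}t^{1/3}$ for large $t$. \qed

\end{document}
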